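\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Teff}{T_{\mathrm{eff}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cum}{\textsc{Cum}}
\newcommand{\qed}{\hfill$\blacksquare$}

\title{The Price of Asynchrony in Decentralized Stochastic Optimization with Coupled Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study expected risk minimization in a network whose agents are coupled by expectation constraints, each involving the simultaneous observations of up to $k$ agents. The agents wake at random and have no common clock, and their messages are delayed by up to $\tau$ slots. They therefore cannot tell which of their observations were simultaneous. We determine the minimax error for every $k\ge2$, every $\tau$ and every number $T$ of observations per agent. Up to constant factors it equals $\Teff^{-1/2}$, where $\Teff=\sum_{t\le T}\min\{\sqrt t,\tau\}^{1-k}$. Thus delay is not a lower-order effect: at high accuracy it multiplies the sample complexity by $\tau^{k-1}$. The lower bound holds for a scalar linear program and against every protocol, including those that synchronize clocks and those that wait for all messages. It rests on a causal scheduler that hides the drift of a clock while obeying a hard delay bound. The upper bound is attained by a decentralized saddle point method. Its main ingredient is an exactly unbiased estimator of the joint law that never identifies a simultaneous tuple. The same rate governs power control under an average signal-to-interference constraint.
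\end{abstract}

\section{Introduction}\label{sec:intro}
Sensor, robotic and cellular networks often have to solve a stochastic program whose data arrive as streams at separate nodes. When the nodes see different parts of a random field, it is unwise to force a common decision on them. Koppel, Sadler and Ribeiro \cite{KSR} therefore replaced consensus by proximity constraints between neighbors. Bedi, Koppel and Rajawat \cite{BKR} allowed such a constraint to be the expectation of a function of the decisions \emph{and the observations} of several agents. They asked whether agents that share no time index can solve the resulting program. For a saddle point method with delays bounded by a constant $\tau$, they gave bounds of order $T^{-1/2}$ on the average sub-optimality and $T^{-1/4}$ on the average constraint violation.

The wider literature suggests that neither the constraints nor the delay should have a statistical cost. Synchronous methods attain the rate $T^{-1/2}$ for both the objective and the constraints \cite{NJLS,YNW}. For smooth objectives, delay affects only a lower-order term in the error of stochastic gradient descent \cite{AD,ASS,MBEW}. In these works a late sample is still a sample from the right distribution, so a learner who is willing to wait loses nothing.

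A constraint that couples observations is different. Its value depends on the joint law of observations made \emph{at the same moment} by different agents. The method of \cite{BKR} evaluates it at the latest available observations, which in general come from different moments. This is harmless if the agents' observations are independent of one another. In a correlated field, it pulls the joint law toward the product of its marginals. Time stamps would repair this, but they presuppose a common clock. The agents can try to build one by exchanging messages, and uncertain delays limit how well they can do so \cite{LL}. The question of \cite{BKR} thus has a statistical side that results on stale gradients do not address.

In this paper we settle that question for the slotted form of the usual Poisson clock model \cite{BGPS,SN}, with adversarial delays of at most $\tau$ slots. Suppose that the largest constraint involves $k$ agents and that each agent makes $T\ge2$ observations. We prove that the smallest achievable error is of order
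\begin{equation}\label{eq:rates}
\begin{cases}
\min\{\sqrt{\tau/T},\ T^{-1/4}\}, & k=2,\\
\min\{\sqrt{\tau^2/T},\ (\log T)^{-1/2}\}, & k=3,\\
\min\{\sqrt{\tau^{k-1}/T},\ 1\}, & k\ge4.
\end{cases}
\end{equation}
The upper and lower bounds match without logarithmic losses and do not depend on the dimension of the decisions or the observations. Two constructions are needed. For the upper bound, we build an estimator of the joint law that stays exactly unbiased even when the delays react to the agents' clocks. For the lower bound, we build a scheduler that never exceeds the delay bound and yet keeps each clock uncertain over about $\tau$ slots, whatever messages the agents exchange.

The closest statistical work concerns data without communication. The broken sample problem \cite{DFG,JWX} asks whether two samples are dependent through a hidden permutation, and sequence alignment \cite{HL} asks the same for a hidden monotone matching. Summing over all pairs that might be simultaneous goes back at least to the covariance estimator of Hayashi and Yoshida \cite{HY}. From the detection of a hidden path in noise \cite{ACHZ,BP} we borrow the reduction of a lower bound to the overlap of two independent paths. Berger and Peres \cite{BP} found a transition between dimensions three and four for paths with drift. The second entries in \eqref{eq:rates} reflect the same recurrence phenomenon, and our windows for $k=3$ follow theirs. To our knowledge, the dependence on $\tau$, the converse for interactive protocols and the rates for optimization are new.

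Section \ref{sec:prob} states the problem and the timing model. Section \ref{sec:alg} develops the method, and Section \ref{sec:conv} gives the upper and lower bounds. Section \ref{sec:app} applies them to interference management, and Section \ref{sec:concl} concludes. Proofs are in the appendices.

\section{Multi-Agent Optimization without a Common Clock}\label{sec:prob}
Agents $1,\dots,N$ are the nodes of a connected undirected graph. Agent $i$ chooses a decision $x^i$ from a compact convex set $\mathcal X^i\subset\mathbb R^p$. In each slot $t=1,2,\dots$ the environment draws $\theta_t=(\theta^1_t,\dots,\theta^N_t)$ from an unknown law $P$. Different slots are independent, but the components of $\theta_t$ may be dependent. For a set $B$ of agents, $x^B$ and $\theta^B$ denote subvectors and $P_B$ is the law of $\theta^B$.

A family $\mathcal S$ of sets of agents, called \emph{scopes}, indexes the constraints. We put $k=\max_{S\in\mathcal S}|S|$ and assume $k\ge2$. The network seeks a solution $x^*$ of
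\begin{equation}\label{eq:prob}
\min_{x\in\prod_i\mathcal X^i}\ F(x):=\sum_{i=1}^N\E f^i(x^i,\theta^i)
\quad\text{s.t.}\quad H^S(x):=\E h^S(x^S,\theta^S)\le0\ \text{ for all }S\in\mathcal S .
\end{equation}
The pairwise problem of \cite{BKR} has the edges as scopes, and its generalization in \cite[Remark 1]{BKR} has the neighborhoods as scopes. We measure the quality of a point by the nonnegative number
\[
\err(x)=\max\Big\{F(x)-F(x^*),\ \max_{S\in\mathcal S}H^S(x)\Big\}.
\]

\emph{Clocks.} Agent $i$ is awake in slot $t$ if $\omega^i_t=1$. The $\omega^i_t$ are Bernoulli variables with known means $q_i\in(0,1)$, independent of each other and of the environment. We write $t^i(n)$ for the slot of the $n$th wake-up of agent $i$. At a wake-up the agent reads the packets handed to it, observes $\theta^i_t$, computes, and sends one packet of arbitrary content to each neighbor. It can count its own wake-ups, but it is not told $t$.

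\emph{Delays.} In each slot, a possibly randomized \emph{scheduler} decides which packets from earlier slots are handed to the agents that are awake. It knows the wake-ups up to and including the present slot. It sees neither the observations nor the contents of packets. A packet that is at least $\tau$ slots old must be handed over as soon as its receiver is awake. The integer $\tau\ge1$ is known.

\emph{Protocols.} A protocol with budget $T$ may use the first $T$ observations of each agent. It may be randomized, and it may communicate and compute for as long as it likes before each agent $i$ outputs a decision $\hat x^i\in\mathcal X^i$. If the observations carried their slot numbers, the agents could match them and attain error $O(T^{-1/2})$ for every $\tau$. Any loss beyond that is due to the missing clock.

\begin{remark}
Some assumption on the clocks is unavoidable. Bounded staleness alone, as in \cite{BKR}, allows one agent to observe only odd slots and its neighbor only even slots. Their data then have the same law under $P$ and under the product of its marginals, and no method can solve \eqref{eq:prob}. Independent random clocks guarantee that simultaneous observations exist, without revealing which they are.
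\end{remark}

\section{A Clock-Free Saddle Point Method}\label{sec:alg}
A saddle point method needs unbiased estimates of $H^S$ and its subgradients. We obtain both from a random, finitely supported \emph{signed} measure $\hat P_S$ with mean $P_S$. We write $\mu(\phi)=\int\phi\,d\mu$.

Let $\Pi(B)$ be the set of partitions of $B$, and let $\Pi_2(B)$ consist of those with no singleton block. The empty set has one partition, the empty one, which belongs to $\Pi_2(\emptyset)$. The \emph{cumulant measures} $\kappa_B$ are defined recursively by
\begin{equation}\label{eq:cum}
P_B=\sum_{\pi\in\Pi(B)}\bigotimes_{I\in\pi}\kappa_I .
\end{equation}
For example, $\kappa_{\{i\}}=P_{\{i\}}$ and $\kappa_{\{i,j\}}=P_{\{i,j\}}-P_{\{i\}}\otimes P_{\{j\}}$. Cumulants add over independent slots. So if each agent pools its observations over a window, the joint cumulant of the pools is $\kappa_B$ times the number of slots observed by all of $B$. It does not matter where these slots lie.

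Algorithm \ref{alg:cum} uses a token, relayed along shortest paths and carrying the collected data, to make the windows nested in true time. For $I\subseteq B$, let $\nu_I$ be the number of slots that contribute an observation to the window $W^i$ of every $i\in I$. The agents cannot see $\nu_I$. Because the windows are nested, it has the observable proxy
\[
\hat\nu_I=|W^{\min I}|\prod_{j\in I\setminus\{\min I\}}q_j .
\]

\begin{algorithm}[h]
\caption{$\Cum(B)$: estimation of $\kappa_B$ without a clock}\label{alg:cum}
If $B=\{i\}$, return the point mass $\delta_y$ at the next observation $y$ of agent $i$. Otherwise let $B=\{i_1<\dots<i_b\}$.
\begin{enumerate}
\item The token visits $i_b,\dots,i_1$. On receiving it, agent $i$ opens its window $W^i$, which collects its observations from its next wake-up on.
\item Agent $i_1$ closes its window after exactly $\tau$ observations. The token then visits $i_2,\dots,i_b$. On receiving it, each agent adds its current observation and closes its window.
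\item The token visits each $i\in B$ in turn. It stays until agent $i$ has made a new \emph{reference} observation $y'$ for every $y\in W^i$. Put $\Delta^i=\sum_{y\in W^i}(\delta_y-\delta_{y'})$ and $\Delta^A=\bigotimes_{i\in A}\Delta^i$.
\item For each $I\subsetneq B$ with $|I|\ge2$, one after another, compute $\hat\kappa_I=\Cum(I)$.
\item Return
\begin{equation}\label{eq:est}
\hat\kappa_B=\frac1{\hat\nu_B}\sum_{A\subseteq B}\ \sum_{\substack{\pi\in\Pi_2(B\setminus A)\\ \pi\ne\{B\}}}\Delta^A\otimes\bigotimes_{I\in\pi}(-\hat\nu_I\hat\kappa_I).
\end{equation}
\end{enumerate}
\end{algorithm}

For a pair, \eqref{eq:est} is simply $\Delta^{i_1}\otimes\Delta^{i_2}/(\tau q_{i_2})$. From four agents on, the correction terms are essential. The mean of $\Delta^{\{1,2,3,4\}}$ contains the term $\nu_{\{1,2\}}\nu_{\{3,4\}}\kappa_{\{1,2\}}\otimes\kappa_{\{3,4\}}$. The scheduler can correlate these two counts by holding the token back when the first is large. Formula \eqref{eq:est}, which has the form of a Wick product, replaces each count by the martingale $\nu_I-\hat\nu_I$.

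Each scope $S$ has a leader, who stores a multiplier $\lambda^S\in[0,\bar\lambda]$. In iteration $l$ the leader waits for $x^i_l$ from every $i\in S$. It then calls $\Cum(I)$ for each nonempty $I\subseteq S$, one after another, and forms
\begin{equation}\label{eq:Phat}
\hat P_{S,l}=\sum_{\pi\in\Pi(S)}\bigotimes_{I\in\pi}\hat\kappa_I .
\end{equation}
Agent $i$ makes a new observation $y^i_l$ after computing $x^i_l$. With $\nabla$ denoting a subgradient and $\mathcal P$ a projection, the updates are
\begin{align}
x^i_{l+1}&=\mathcal P_{\mathcal X^i}\Big[x^i_l-\epsilon\nabla f^i(x^i_l,y^i_l)-\epsilon\sum_{S\ni i}\lambda^S_l\,\hat P_{S,l}\big(\nabla_{x^i}h^S(x^S_l,\cdot)\big)\Big],\label{eq:primal}\\
\lambda^S_{l+1}&=\mathcal P_{[0,\bar\lambda]}\Big[\lambda^S_l+\epsilon\,\hat P_{S,l}\big(h^S(x^S_l,\cdot)\big)\Big].\label{eq:dual}
\end{align}
An agent performs \eqref{eq:primal} once the leaders of its scopes have sent their terms. After $J$ iterations it outputs its component of $\bar x=J^{-1}\sum_{l\le J}x_l$.

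\section{Optimal Convergence Rates}\label{sec:conv}
We now bound the error of this method and of every other one. Fix $G\ge2$ and consider the problems that satisfy the following conditions.

\begin{assumption}\label{A1}
(\emph{Convexity and boundedness}) The functions $f^i$ and $h^S$ are convex in the decisions and have measurable subgradients of norm at most $G$. Moreover $|h^S|\le G$, and each $\mathcal X^i$ has diameter at most $G$.
\end{assumption}
\begin{assumption}\label{A2}
(\emph{Strict feasibility}) Some $\tilde x\in\prod_i\mathcal X^i$ has $H^S(\tilde x)\le-1/G$ for all $S$.
\end{assumption}

Neither smoothness nor any property of $P$ beyond Assumption \ref{A2} is required. By the usual Slater bound, \eqref{eq:prob} has optimal multipliers with sum at most $NG^3$, and we take $\bar\lambda=NG^3+1$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on the graph, the scopes, the $q_i$ and $G$. They never depend on $T$, $\tau$, $p$, $P$ or the scheduler. The \emph{effective sample size} is
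\begin{equation}\label{eq:Teff}
\Teff=\sum_{t=1}^T\min\{\sqrt t,\tau\}^{1-k}\ \asymp\ \frac T{\tau^{k-1}}+\sum_{t=1}^Tt^{-(k-1)/2}.
\end{equation}
By slot $t$ two free-running clocks have drifted apart by about $\sqrt t$, and messages cap the uncertainty at about $\tau$. The summand is the reciprocal of the number of plausible values of $k-1$ clock offsets.

Put $Q_B=\sum_{\pi\in\Pi(B)}\bigotimes_{I\in\pi}P_I$. A random signed measure $\mu$ on the observations of $B$ has \emph{size} at most $\sigma$ if $\E\|\mu(\phi)\|^2\le\sigma^2Q_B(\|\phi\|^2)$ for every bounded $\phi$ with values in a Euclidean space. Our first lemma describes the estimator.

\begin{lemma}\label{lem:est}
Let $2\le|B|\le k$. Under every scheduler, and conditionally on the history at its start, a call of $\Cum(B)$ has mean duration $O(\tau)$ and returns a measure with mean $\kappa_B$ and size $O(\tau^{|B|/2-1})$. In the same sense, $\hat P_{S,l}$ has mean $P_S$ and size $O(\tau^{k/2-1})$.
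\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The next lemma is the standard analysis of stochastic saddle point iterations \cite{NJLS}, adapted to signed measures and to a small bias. To state it, we treat each objective term as a further scope $\{i\}$ with the estimate $\delta_{y^i_l}$ and no multiplier.

\begin{lemma}\label{lem:sp}
Suppose that each scope has a filtration $(\mathcal F^S_l)$ such that $x^S_l$, $\lambda^S_l$ and $\hat P_{S,l-1}$ are $\mathcal F^S_l$-measurable. Suppose that, given $\mathcal F^S_l$, the measure $\hat P_{S,l}$ has size at most $\sigma$, where $\sigma\ge1$, and that $\E\|\E[\hat P_{S,l}\mid\mathcal F^S_l]-P_S\|_{\rm TV}\le\beta$. Then \eqref{eq:primal}--\eqref{eq:dual} with $\epsilon=1/(\sigma\sqrt J)$ give $\E\err(\bar x)\le C(\sigma/\sqrt J+\beta)$.
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

About $T/\tau$ iterations fit into $T$ slots, so the two lemmas account for the first term on the right of \eqref{eq:Teff}. When the second term dominates, the agents' own counters locate an observation better than a token does, and we use them to form the windows.

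\begin{thm}\label{thm:upper}
Under Assumptions \ref{A1} and \ref{A2}, and for every scheduler, the method of Section \ref{sec:alg} with a suitable $J\asymp T/\tau$ has the following property. With probability at least $9/10$ it ends within $T$ slots and has error at most $C\sqrt{\tau^{k-1}/T}$. Furthermore, for all $T$ and $\tau$ there is a protocol with budget $T$ that, for every such problem and scheduler, satisfies
\[
\Prob\big(\err(\hat x)\le C\,\Teff^{-1/2}\big)\ge9/10 .
\]
\end{thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

For the converse we need a scheduler that defeats every attempt at synchronization. A fixed hidden offset, as in the shifting argument of \cite{LL}, is not enough, since a long run of data can be searched for it. The offset must keep moving and must stay within a hard bound. The scheduler must also achieve this without seeing the future. The next lemma supplies a virtual clock $\varphi$ for this purpose.

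\begin{lemma}\label{lem:hide}
Let $r=k-1$ and $\tau\ge400r$, and let $t(1)<t(2)<\cdots$ be the wake-up slots of one agent. From this clock and independent coins one can generate a random element $Z$, together with $Z$-measurable numbers $\varphi(n)$, weights $w(n)\ge0$, a number $\Gamma\ge1$ and a coloring of the positive integers in $2r$ colors, such that the following hold.
\begin{enumerate}
\item[(i)] $|\varphi(n)-t(n)|\le\tau/5$, and $\varphi(n)$ is determined by $t(1),\dots,t(n)$ and the coins.
\item[(ii)] If $n_1<\dots<n_m$ have the same color and $n_0=0$, then for all $s_1,\dots,s_m$,
\[
\Prob\big(t(n_1)=s_1,\dots,t(n_m)=s_m\mid Z\big)\le\Gamma\prod_{l=1}^mC\big[(n_l-n_{l-1})^{-1/2}+w(n_l)\big].
\]
\item[(iii)] $\E\,w(n)^r\le C\tau^{-r}$ for all $n$, and $\E\,\Gamma^{1/2}\le C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

By (i), a scheduler can deliver packets according to virtual time, so that the deliveries reveal nothing beyond $Z$. By (ii) and (iii), the true clock given $Z$ is about as hard to predict as a random walk confined to an interval of length $\tau$. This leads to our main result.

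Let $\varepsilon^*(T,\tau)$ be the infimum of all $\varepsilon$ for which some protocol with budget $T$ achieves $\Prob(\err(\hat x)\le\varepsilon)\ge9/10$ under every scheduler and for every problem satisfying Assumptions \ref{A1} and \ref{A2}. The protocol knows the functions and the sets $\mathcal X^i$, but not $P$. Number the agents so that $\{1,\dots,k\}$ is a scope. For $0\le\rho\le1$, let $P^\rho$ give probability $2^{-k}(1+\rho\,\theta^1\cdots\theta^k)$ to each $(\theta^1,\dots,\theta^k)\in\{-1,1\}^k$, with all other observations constant.

\begin{thm}\label{thm:main}
For each $\tau$ there is a scheduler with the following property. For every $T$, every protocol with budget $T$ and every $\rho\le c\,\Teff^{-1/2}$, the laws of the output under $P^0$ and $P^\rho$ are at total variation distance at most $1/2$. Consequently, for all $T\ge1$ and $\tau\ge1$,
\[
c\,\Teff^{-1/2}\ \le\ \varepsilon^*(T,\tau)\ \le\ C\,\Teff^{-1/2}.
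\]
The lower bound holds already for a linear program in one variable.
\end{thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Evaluating \eqref{eq:Teff} gives \eqref{eq:rates}. For pairwise constraints, a small error $\varepsilon$ requires on the order of $\min\{\tau\varepsilon^{-2},\varepsilon^{-4}\}$ observations. The exponent $-1/4$ of \cite{BKR} can thus be improved to $-1/2$ for fixed $\tau$, and yet it is the best exponent that holds uniformly in $\tau$. For three agents, the only alternative to $\tau^2\varepsilon^{-2}$ observations is a number exponential in $\varepsilon^{-2}$. For four or more there is no alternative, and the error stays bounded away from zero until $T$ is of order $\tau^{k-1}$.

\section{Interference Management without a Common Clock}\label{sec:app}
The lower bound does not need a contrived constraint function. It applies to the average signal-to-interference-plus-noise ratio, which is a motivating constraint in \cite[Remark 1]{BKR}. Let agent $1$ transmit with power $x\in[0,1]$ against $k-1$ interferers of unit power and unit noise. Agent $i$ measures the gain $\theta^i\in[1,2]$ of its own channel to the receiver. The power control problem is
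\begin{equation}\label{eq:sinr}
\min_{x\in[0,1]}x\quad\text{s.t.}\quad x\,\E g(\theta)\ge\frac1{4k},\qquad g(\theta)=\frac{\theta^1}{1+\theta^2+\dots+\theta^k}.
\end{equation}

\begin{cor}
The minimax error of \eqref{eq:sinr}, over all joint laws of the gains and all schedulers, is of order $\Teff^{-1/2}$.
\end{cor}
\begin{IEEEproof}
Since $1/(2k)\le g\le1$, both assumptions hold with $G=4k$, and Theorem \ref{thm:upper} gives the upper bound. For the lower bound, relabel the values $-1,1$ of $P^\rho$ as $1,2$. Then $\E_\rho g=\E_0g+\rho\hat g$, where
\[
\hat g=2^{-k}\int_{[1,2]^k}\partial_1\cdots\partial_kg\,d\theta=2^{-k}\int_{[1,2]^k}\frac{(-1)^{k-1}(k-1)!}{(1+\theta^2+\dots+\theta^k)^k}\,d\theta\ne0 .
\]
The optimal powers $x^*_\rho=1/(4k\,\E_\rho g)$ therefore satisfy $|x^*_\rho-x^*_0|\ge c\rho$. Also $\err(x)\ge|x-x^*|/(2k)$. A protocol with error below a small multiple of $\rho$ would identify the law with probability $9/10$, which contradicts Theorem \ref{thm:main} for $\rho=c\,\Teff^{-1/2}$.
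\end{IEEEproof}

Up to constants that depend on the network, each additional interferer thus multiplies the number of channel measurements needed at high accuracy by $\tau$. The argument needs the mixed difference $\hat g$ to be nonzero. It does not apply to the average interference constraint in the experiment of \cite{BKR}, which is a sum of single-agent terms.

\section{Conclusion}\label{sec:concl}
We determined what the lack of a common clock costs when constraints couple the observations of several agents. The sample size $T$ is replaced by $\Teff$. No synchronization protocol avoids this loss, and a saddle point method driven by cumulant estimates incurs no more.

The result is a minimax statement for a fixed network with a single delay bound, and we have not optimized its constants. The hard laws are weakly dependent. It remains open how much faster a strongly correlated field can be learned by using the data themselves as a clock, and how the rate depends on unequal link delays.

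\section*{Appendix A: Proof of Lemma \ref{lem:est}}
Call the record of all wake-ups and deliveries the \emph{timing}. It is independent of the environment and determines the slots of all windows and references. We condition throughout on the history at the start of the call. The call uses only later slots.

\emph{Two facts for fixed timing.} These use only that each reference shares its slot with no other observation in $\Delta^A$. First,
\begin{equation}\label{eq:mean}
\E[\Delta^A\mid\text{timing}]=\sum_{\pi\in\Pi_2(A)}\bigotimes_{I\in\pi}\nu_I\kappa_I .
\end{equation}
It suffices to test this on products $\bigotimes_i\phi_i$ of bounded functions. By \eqref{eq:cum}, $\kappa_I(\bigotimes_{i\in I}\phi_i)$ is the joint cumulant of the $\phi_i(\theta^i)$, $i\in I$. Joint cumulants are multilinear and vanish when their arguments split into two independent groups \cite{PT}. Hence the joint cumulant of the $\Delta^i(\phi_i)$, $i\in I$, equals $\nu_I\kappa_I(\bigotimes_{i\in I}\phi_i)$ for $|I|\ge2$. It is zero for $|I|=1$. The moment--cumulant formula now gives \eqref{eq:mean}.

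Second, for a tuple $u\in\prod_{i\in A}W^i$, let $d_u=\bigotimes_{y\in u}(\delta_y-\delta_{y'})$. Call a pair of tuples $(u,v)$ \emph{tied} if none of its $2|A|$ entries is alone in its slot. For every set $U$ of tuples determined by the timing,
\begin{equation}\label{eq:tied}
\E\Big[\Big\|\sum_{u\in U}d_u(\phi)\Big\|^2\ \Big|\ \text{timing}\Big]\le4^{|A|}\,\#\{\text{tied pairs in }U^2\}\;Q_A(\|\phi\|^2).
\end{equation}
Indeed, if an entry is alone in its slot, exchanging it with its reference preserves the joint law and changes the sign of $\langle d_u(\phi),d_v(\phi)\rangle$. So only tied pairs contribute. Moreover, $d_u(\phi)$ is a signed sum of $2^{|A|}$ values of $\phi$, each at a point whose law is one of the summands of $Q_A$. The Cauchy--Schwarz inequality gives \eqref{eq:tied}.

\emph{Duration.} Each hop of the token takes at most $\tau$ slots plus a geometric waiting time. The duration $D$ of steps 1 and 2 therefore satisfies $\E D^j\le C\tau^j$ for $j\le k$. Since $|W^i|\le D$, step 3 has mean duration $O(\tau)$. So does step 4, by induction on $|B|$.

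\emph{Mean.} The calls in step 4 follow one another and come after step 3. By induction and the tower property, we may replace each $\hat\kappa_I$ in \eqref{eq:est} by $\kappa_I$. Then \eqref{eq:mean} shows that the conditional mean of the double sum, given the timing, is
\begin{equation}\label{eq:wick}
\hat\nu_B\kappa_B+\sum_{\pi\in\Pi_2(B)}\Big(\prod_{I\in\pi}(\nu_I-\hat\nu_I)\Big)\bigotimes_{I\in\pi}\kappa_I .
\end{equation}
To see this, expand the product and let $A$ be the union of the blocks that contribute $\nu_I$. The first term of \eqref{eq:wick} compensates for the term excluded from \eqref{eq:est}.

Let $o^i_t$ indicate that the window of agent $i$ is open in slot $t$. A window is an interval $(s,s']$ between two stopping times, so $o^i_t$ is determined before slot $t$. By nesting, $o^i_t\le o^j_t$ for $i<j$. Hence $\nu_I-\hat\nu_I$ is the final value of
\[
X_I(t)=\sum_{s\le t}o^{\min I}_s\,\omega^{\min I}_s\Big(\prod_{j\in I\setminus\{\min I\}}\omega^j_s-\prod_{j\in I\setminus\{\min I\}}q_j\Big).
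\]
Given the past, the increments of $X_I$ have mean zero, and they are independent for disjoint sets $I$. So $\prod_{I\in\pi}X_I(t)$ is a martingale started at zero. It is dominated by $D^{|\pi|}$, and its final value therefore has mean zero. As $\hat\nu_B$ is deterministic, \eqref{eq:wick} gives $\E\hat\kappa_B=\kappa_B$.

\emph{Size.} Suppose that $\mu$ has size at most $\sigma$ on $A$, and that $\mu'$ has size at most $\sigma'$ on a disjoint set $A'$, conditionally on $\mu$. Applying the two bounds in turn gives
\[
\E\|(\mu\otimes\mu')(\phi)\|^2\le(\sigma\sigma')^2(Q_A\otimes Q_{A'})(\|\phi\|^2)\le(\sigma\sigma')^2Q_{A\cup A'}(\|\phi\|^2).
\]
Thus sizes multiply. A tied pair occupies at most $|A|$ slots, so there are at most $CD^{|A|}$ tied pairs. Since $\hat\nu_I\le D$, \eqref{eq:tied} and induction bound the squared size of the term $(A,\pi)$ in \eqref{eq:est} by
\[
C\,\E D^{|A|+2|\pi|}\prod_{I\in\pi}\tau^{|I|-2}\le C\tau^{|B|}.
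\]
Division by $\hat\nu_B\asymp\tau$ gives the stated size of $\hat\kappa_B$. A singleton call is unbiased and has size at most $1$. The claims on $\hat P_{S,l}$ now follow from \eqref{eq:cum}, the tower property and the multiplicativity of sizes. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:sp}}
Let $\mathcal L(x,\lambda)=F(x)+\sum_S\lambda^SH^S(x)$ and $z_l=(x_l,\lambda_l)$. Write the updates as $z_{l+1}=\mathcal P[z_l-\epsilon\hat g_l]$, and let $g_l$ be $\hat g_l$ with each estimate replaced by the true law. Then $\E\|\hat g_l\|^2\le C\sigma^2$. For $z=(x^*,\lambda)$ with all $\lambda^S\in[0,\bar\lambda]$, convexity and the nonexpansiveness of projections give
\[
J\big[\mathcal L(\bar x,\lambda)-F(x^*)\big]\le\sum_l\langle g_l,z_l-z\rangle\le\frac C\epsilon+\frac\epsilon2\sum_l\|\hat g_l\|^2+\sum_l\langle g_l-\hat g_l,z_l-z\rangle .
\]
Only the convexity of the true Lagrangian is used, so the signs of the estimates play no role. Put $e^S_l=(P_S-\hat P_{S,l})(h^S(x^S_l,\cdot))$. Uniformly in $\lambda$, the last sum is at most
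\[
\sum_l\langle g_l-\hat g_l,z_l-(x^*,0)\rangle+\bar\lambda\sum_S\Big|\sum_le^S_l\Big| .
\]
Each inner product is a sum over scopes of $P_S-\hat P_{S,l}$ applied to a bounded $\mathcal F^S_l$-measurable function, so its mean is $O(\beta)$. Each $e^S_l$ is a martingale difference of variance $O(\sigma^2)$ plus a term of mean absolute value $O(\beta)$. Maximizing over $\lambda$ and taking expectations gives
\[
\E\Big[F(\bar x)-F(x^*)+\bar\lambda\sum_SH^S(\bar x)_+\Big]\le C(\sigma/\sqrt J+\beta).
\]
By duality, $F(\bar x)-F(x^*)\ge-(\bar\lambda-1)\sum_SH^S(\bar x)_+$. Hence the bracket is at least $\err(\bar x)$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:upper}}
Every point has error $O(1)$. Whenever a claimed bound exceeds a fixed constant, we may therefore output the initial point at once.

\emph{Windows from tokens.} Let $t_l$ be the slot by which all of $x_l$ and $\lambda_l$ have been computed. Iteration $l$ consists of $O(1)$ transmissions, observations and calls of $\Cum$, each of mean duration $O(\tau)$. At every moment between $t_l$ and $t_{l+1}$, one of them is in progress. So $\E t_{J+1}\le C\tau J$. For $J=\lfloor cT/\tau\rfloor$ the run ends within $T$ slots, and hence within the budget, with probability at least $0.95$. An agent that exceeds its budget substitutes dummy values. For the run without this substitution, Lemmas \ref{lem:est} and \ref{lem:sp} give $\E\err(\bar x)\le C\tau^{k/2-1}/\sqrt J$. Here $\mathcal F^S_l$ is the history at the moment when scope $S$ begins its $l$th estimate. Markov's inequality proves the first claim.

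By \eqref{eq:Teff}, it remains to attain error $O(T^{-1/4})$ for $k=2$ and $O((\log T)^{-1/2})$ for $k=3$, for large $T$ and all $\tau$. The agents store their observations and run \eqref{eq:Phat}--\eqref{eq:dual} with other estimates $\hat\kappa_I$, which we now describe.

\emph{Windows from counters.} Call $n/q_i$ the \emph{nominal time} of the $n$th observation of agent $i$. Put $b=K\sqrt T$, and let $\mathcal E$ be the event that, for all $i$ and $n\le2T$,
\[
|t^i(n)-n/q_i|\le b,\qquad\text{and also}\qquad|t^i(n)-n/q_i|\le0.01\,n/q_i\ \text{ if }n/q_i\ge\sqrt T .
\]
By Kolmogorov's inequality and the strong law, $\Prob(\mathcal E)\ge0.95$ for a large constant $K$ and large $T$. On $\mathcal E$, the estimates below use disjoint sets of slots. We apply Lemma \ref{lem:sp} conditionally on $\mathcal E$, with $\mathcal F^S_l$ generated by the timing and by all choices and data of earlier iterations. It suffices to show that $\sigma=O(1)$ and $\beta=O(J^{-1/2})$, with $J\asymp\sqrt T$ for $k=2$ and $J\asymp\log T$ for $k=3$.

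\emph{Singletons and pairs.} In the nominal interval $[T/2,T]$, place $\asymp\sqrt T$ segments of length $5b$, separated by gaps of length $3b$. Each segment is used once. A singleton estimate is the point mass at one observation from a new segment. For a pair $\{i,j\}$, take a new segment. Let $W^j$ consist of all observations of $j$ in it, and $W^i$ of the observations of $i$ in its middle fifth. Draw the references of $i$ and of $j$ from $O(1)$ separate new segments, and put $\hat\kappa_{\{i,j\}}=\Delta^i\otimes\Delta^j/(q_j|W^i|)$.

On $\mathcal E$ the windows occupy $O(b)$ slots, so \eqref{eq:tied} gives size $O(1)$. Also on $\mathcal E$, every observation of $j$ that is simultaneous with one in $W^i$ lies in $W^j$. So $\nu_{\{i,j\}}$ agrees on $\mathcal E$ with a binomial variable with parameters $|W^i|$ and $q_j$. By \eqref{eq:mean}, the expected bias is $O(b^{-1/2})=O(T^{-1/4})$. This settles $k=2$.

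\emph{Triples.} Call a power $L$ of $16$ a \emph{scale} if $\sqrt T\le L\le T/64$. Give each three-agent scope $S$ its own $2J$ scales, where $J\asymp\log T$. In each iteration it picks one of its unused scales uniformly at random. It cuts the nominal interval $(L,2L]$ into cells of length $\sqrt L$. The three agents take their references consecutively from nominal times $3L$, $5L$ and $7L$, respectively. Let $U$ be the set of triples of observations, one from each agent, that lie in a common cell. Let $\nu(L)$ count the slots in $(L/2,3L]$ in which all three agents are awake and their observations form a triple in $U$. The number $\E\nu(L)$ depends only on $L$ and the $q_i$. Put
\[
\hat\kappa_S=\frac1{\E\nu(L)}\sum_{u\in U}d_u,\qquad\alpha_L=\frac{\nu(L)}{\E\nu(L)} .
\]
By \eqref{eq:mean} for each cell, on $\mathcal E$ the mean of $\hat\kappa_S$ given the timing and $L$ is $\alpha_L\kappa_S$. For $t\in(L,2L]$, the central limit theorem shows that, with probability at least $c$, all three agents are awake in slot $t$ with nominal times in the cell of $t$. So $\E\nu(L)\ge cL$ and $0\le\alpha_L\le C$.

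We next count tied pairs on $\mathcal E$. There are $O(L^2)$ that occupy at most two slots. Any other tied pair occupies three slots with two entries each. Since a triple has an odd number of entries, one of these slots is shared by the two triples. It can be chosen in $O(L)$ ways and leaves $O(1)$ choices for the two cells. Each of the other two slots then has $O(\sqrt L)$ choices. The total is $O(L^2)$, so $\hat\kappa_S$ has size $O(1)$.

To bound the bias, take scales $L<L'$ and drop the conditioning on $\mathcal E$. The variable $\alpha_L$ is determined by the first $3L$ slots. The variable $\alpha_{L'}$ depends on the first $L'/2$ slots only through the three wake-up counts at slot $L'/2$. Each of these is the count at slot $3L$ plus an independent binomial variable with at least $L'/4$ trials. By unimodality, shifting that binomial law by $s$ moves it by $O(|s|/\sqrt{L'})$ in total variation. The counts at slot $3L$ have standard deviation $O(\sqrt L)$. Hence
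\[
|\operatorname{Cov}(\alpha_L,\alpha_{L'})|\le C\sqrt{L/L'} .
\]
The average of $\alpha_L$ over any fixed set of at least $J$ scales therefore has mean $1$ and variance $O(1/J)$. The set of unused scales has at least $J$ elements and is independent of the timing. On $\mathcal E$, $\E[\hat\kappa_S\mid\mathcal F^S_l]$ is $\kappa_S$ times the average over this set. Thus $\beta=O(J^{-1/2})$, which settles $k=3$. \qed

\section*{Appendix D: Proof of Lemma \ref{lem:hide}}
Let $Y(n)$ be a random walk from $0$ whose steps $\xi$ are centered, nondegenerate Bernoulli variables. Then $\max_s\Prob(Y(n)=s)\le C(1+n)^{-1/2}$. Fix $a\ge40$. We first show how to disclose $Y$ causally to within $a$ while keeping it unpredictable.

\emph{Step 1: random disclosure times.} For $|x|<a$ put
\[
\psi(x)=1-x^2/a^2,\qquad V(x)=\psi(x)^{-4},\qquad\eta(x)=\min\Big\{1,\frac{1500}{a^2\psi(x)^2}\Big\}.
\]
After each step $n\ge1$, stop with probability $\eta(Y(n))$. Let $\ell$ be the stopping time and call $(\ell,Y(\ell))$ the \emph{label}. Then repeat with the walk recentered at its current position. This cuts the walk into independent, identically distributed pieces. Their endpoints, including $0$, are called \emph{pins}.

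If $\eta(x)<1$, which holds at $x=0$, then $|\psi(y)-\psi(x)|\le3/a\le\psi(x)/2$ whenever $|y-x|\le1$. So a piece never leaves $(-a,a)$. Since $V''\le88a^{-2}\psi^{-6}$ and $\E\xi^2\le1/4$, Taylor's theorem gives, for such $x$,
\[
\E V(x+\xi)\le\Big(1+\frac{704}{a^2\psi(x)^2}\Big)V(x)\le\big(1+\tfrac12\eta(x)\big)V(x).
\]
Hence $M_n=V(Y(n))\mathbf 1\{\ell\ge n\}$ satisfies $\E M_1\le3/2$ and $\E M_{n+1}\le\E[(1-\frac12\eta(Y(n)))M_n]$. Summing over $n$ gives $\E V(Y(\ell))=\sum_n\E[\eta(Y(n))M_n]\le3$. As $\eta\ge1500a^{-2}$, we also get $\E M_n\le Ce^{-n/a^2}$. Since $\eta\le1500a^{-2}V^{1/2}$ and $V\ge1$, it follows that
\begin{equation}\label{eq:tails}
\E\,\eta(Y(\ell))^2\le Ca^{-4},\qquad\Prob(\ell=n)\le Ca^{-2}e^{-n/a^2}.
\end{equation}
In particular $\Prob(\ell\le ca^2)\le1/2$, so any interval of length $a^2$ contains $O(1)$ pins on average. Summing over the position of the previous pin, we obtain
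\begin{equation}\label{eq:pin}
\Prob(n\text{ is a pin})=\sum_{s<n}\Prob(s\text{ is a pin})\,\Prob(\ell=n-s)\le Ca^{-2},\qquad n\ge1 .
\end{equation}

\emph{Step 2: the walk given its labels.} For a label $(\ell,x)$ of probability $p(\ell,x)>0$, put
\[
\gamma=\frac{\eta(x)}{p(\ell,x)\sqrt{1+\ell}} .
\]
Ignoring the requirement that the walk has not stopped earlier gives $p(\ell,x)\le C\eta(x)(1+\ell)^{-1/2}$. So $\gamma\ge c$. For each $\ell$ there are at most $2a+1$ values of $x$. For $s\in\{0,3/4\}$, the Cauchy--Schwarz inequality and \eqref{eq:tails} give
\begin{equation}\label{eq:gamma}
\E[\gamma^{1/2}\ell^s]\le\sum_{\ell,x}\sqrt{p(\ell,x)\eta(x)}\;\ell^{s-1/4}
\le\Big(\E\big[\eta(Y(\ell))(1+\ell/a^2)^3\big]\Big)^{1/2}\Big(\sum_{\ell\ge1}\frac{(2a+1)\,\ell^{2s-1/2}}{(1+\ell/a^2)^3}\Big)^{1/2}\le Ca^{2s}.
\end{equation}

Take times $0=u_0\le u_1\le\dots\le u_m\le\ell$ within a piece, with $m\ge1$. Put $g_l=u_l-u_{l-1}$ and $e_l=\ell-u_l$. Given the label, and again ignoring earlier stopping, the probability of any prescribed values at these times is at most
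\begin{align}
\frac{\eta(x)}{p(\ell,x)}\,\frac{C^{m+1}}{\sqrt{1+e_m}}\prod_{l=1}^m\frac1{\sqrt{1+g_l}}
&=\gamma\,C^{m+1}\prod_{l=1}^m\sqrt{\frac{1+e_{l-1}}{(1+g_l)(1+e_l)}}\nonumber\\
&\le\gamma\,C^{m+1}\prod_{l=1}^m\big[(1+g_l)^{-1/2}+(1+e_l)^{-1/2}\big].\label{eq:bridge}
\end{align}
The last step uses $e_{l-1}=g_l+e_l$.

Assign each positive pin to the piece that it ends. If $n\ge0$ lies in the first piece, of length $\ell_1$, put $v(n)=(1+\ell_1-n)^{-1/2}$. Otherwise put $v(n)=\gamma\,(1+d)^{-1/2}$, where $\gamma$ belongs to the piece of $n$ and $d$ is the distance from $n$ to the nearest pin. Given all labels, the pieces are independent and the walk is known at the pins. We multiply \eqref{eq:bridge} over the pieces. In each piece after the first we absorb $\gamma$ into the factor with $l=1$, and use $\gamma\ge c$ in the other factors. For $0=n_0\le n_1\le\dots\le n_m$ this yields
\begin{equation}\label{eq:walk}
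\Prob\big(Y(n_l)=s_l\text{ for all }l\mid\text{labels}\big)\le(1+\gamma_1)\prod_{l=1}^mC\big[(1+n_l-n_{l-1})^{-1/2}+v(n_l)\big],
\end{equation}
where $\gamma_1$ belongs to the first piece. To bound $v(n)$, use \eqref{eq:tails} for the first piece. For the later pieces, sum over the starting pin and use \eqref{eq:pin} and \eqref{eq:gamma}. This gives
\begin{equation}\label{eq:v}
\E\,v(n)^{1/2}\le\frac C{a^2}\sum_{j\ge0}\frac{e^{-j/a^2}}{(1+j)^{1/4}}+\frac C{a^2}\,\E[\gamma^{1/2}\ell^{3/4}]\le Ca^{-1/2}.
\end{equation}

\emph{Step 3: interleaving.} A single walk is predictable near its pins, which is why \eqref{eq:v} is only a fractional moment. We obtain higher moments by splitting the clock into $R=2r$ independent walks.

The gaps $\zeta_n=t(n)-t(n-1)$, with $t(0)=0$, are independent and geometric with some parameter $q$. Let $b_n=\mathbf 1\{\zeta_n\text{ is even}\}$. Since $\Prob(\zeta_n=2j+1+b)=q(1-q)^{2j}(1-q)^b$ for $b\in\{0,1\}$, the bit $b_n$ is independent of $\zeta_n-b_n$. Its mean is $\bar b=(1-q)/(2-q)$. Split the centered bits by the residue of $n$ modulo $R$ into walks $Y_1,\dots,Y_R$. If $n^{(j)}$ counts the indices up to $n$ in class $j$, then
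\begin{equation}\label{eq:clock}
t(n)=\sum_{s\le n}(\zeta_s-b_s)+\bar bn+\sum_{j=1}^RY_j(n^{(j)}).
\end{equation}
Apply Step 1 independently to each walk, with $a=\tau/(5R)\ge40$. Let $Z$ consist of all labels and all $\zeta_s-b_s$. Define $\varphi(n)$ by \eqref{eq:clock}, with each $Y_j(n^{(j)})$ replaced by its value at the last pin at or before $n^{(j)}$. This gives (i).

Let $w(n)=\min_jv_j(n^{(j)})$, and color $n$ by the least minimizing $j$. Let $\Gamma$ be $1$ plus the sum of the $R$ values of $\gamma_1$. For indices of color $j$, condition also on the other walks. Prescribing $t(n_l)$ then prescribes $Y_j(n_l^{(j)})$. Since $1+n_l^{(j)}-n_{l-1}^{(j)}\ge(n_l-n_{l-1})/R$, \eqref{eq:walk} gives (ii). Finally, $w(n)^r\le\prod_{j=1}^Rv_j(n^{(j)})^{1/2}$, and the factors are independent. So \eqref{eq:v} and \eqref{eq:gamma} give (iii). \qed

\section*{Appendix E: Proof of Theorem \ref{thm:main}}
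\emph{The scheduler.} Let $r=k-1$. If $\tau\ge400r$, apply Lemma \ref{lem:hide} independently to agents $2,\dots,k$, obtaining $Z^i$, $\varphi^i$, $w_i$ and $\Gamma_i$. For all other agents, and for every agent if $\tau<400r$, let $Z^i$ be the entire clock and $\varphi^i=t^i$. Put $Z=(Z^1,\dots,Z^N)$. The packet sent by $i$ at its $n$th wake-up is handed to $j$ at the first wake-up $n'$ with
\[
\varphi^j(n')>\varphi^i(n)+2\tau/5 .
\]
By Lemma \ref{lem:hide}(i), this inequality implies $t^j(n')>t^i(n)$, and it holds whenever $t^j(n')\ge t^i(n)+\tau$. It can also be checked in slot $t^j(n')$. So the scheduler is admissible.

Which packets arrive at which wake-up is a function of $Z$. Hence the output of any protocol is a function of $Z$, of the protocol's coins and of the array $y=(y^i_n)_{i\le k,\,n\le T}$ of observations in local order. The law of $Z$ does not depend on $\rho$. It therefore suffices to compare the laws of $y$ given $Z$.

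\emph{Reduction to an overlap.} Let $\mathcal M$ be the set of $u\in\{1,\dots,T\}^k$ with $t^1(u_1)=\dots=t^k(u_k)$, and put $y_u=\prod_iy^i_{u_i}$. Under $P^0$ the array is uniform and independent of the clocks. Under $P^\rho$, any $k-1$ of the $k$ signs are uniform. So, given the clocks, the array has density $\prod_{u\in\mathcal M}(1+\rho y_u)$ with respect to the uniform law.

Let $\mathcal M'$ come from a second copy of the clocks, conditionally independent of the first given $Z$. For $U\subseteq\mathcal M$ and $U'\subseteq\mathcal M'$, the product $\prod_{u\in U}y_u\prod_{u\in U'}y_u$ has uniform mean zero unless $U$ and $U'$ have the same projection on every coordinate. Both sets are strictly increasing in all coordinates, so this forces $U=U'$. The chi-square divergence between the two laws of $y$ given $Z$ thus satisfies
\begin{equation}\label{eq:chi}
1+\chi^2_Z=\E\big[(1+\rho^2)^{|\mathcal M\cap\mathcal M'|}\mid Z\big].
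\end{equation}
If $\tau<400r$, then $|\mathcal M|\le T\le C\Teff$. So $\chi^2_Z\le1/4$ for $\rho\le c\,\Teff^{-1/2}$. We now prove the same bound for $\tau\ge400r$, with probability at least $3/4$ over $Z$.

\emph{Moments of the overlap.} Define the \emph{type} of $u$ as the list of colors of $u_2,\dots,u_k$. There are $K=(2r)^r$ types. Let $O_j$ count the tuples of type $j$ in $\mathcal M\cap\mathcal M'$. Condition on $Z$ and on the first copy, and fix $m\ge1$ tuples of type $j$ in $\mathcal M$. The clock of agent $1$ is the same in both copies. So these tuples lie in $\mathcal M'$ only if, for each $i=2,\dots,k$, the second clock of agent $i$ takes $m$ prescribed values at indices of one color.

These $r$ events are independent, and the product of their probabilities is at most the average of the $r$th powers. A subset of $\mathcal M$ is determined by its projection on any one coordinate. Lemma \ref{lem:hide}(ii) therefore gives
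\[
\E\Big[\binom{O_j}m\,\Big|\,Z\Big]\le\frac1r\sum_{i=2}^k\Gamma_i^r\sum_{1\le n_1<\dots<n_m\le T}\ \prod_{l=1}^mC\big[(n_l-n_{l-1})^{-r/2}+w_i(n_l)^r\big]\le\max_i\Gamma_i^r(C\Lambda_i)^m,
\]
where we have summed over $n_m,\dots,n_1$ in turn, and
\[
\Lambda_i=\sum_{n=1}^Tn^{-r/2}+\sum_{n=1}^Tw_i(n)^r .
\]
By Lemma \ref{lem:hide}(iii), \eqref{eq:Teff} and Markov's inequality, with probability at least $3/4$ we have $\Gamma_i\le C$ and $\Lambda_i\le C\Teff$ for all $i$. On that event, the conditional mean above is at most $(C\Teff)^m$ for all $m\ge1$. Put $s=(1+\rho^2)^K-1\le C\rho^2$. By \eqref{eq:chi} and convexity,
\[
1+\chi^2_Z\le\frac1K\sum_{j=1}^K\E\big[(1+s)^{O_j}\mid Z\big]\le1+\sum_{m\ge1}(C\rho^2\Teff)^m\le\frac54
\]
for $\rho\le c\,\Teff^{-1/2}$. Total variation distance is at most $\frac12\sqrt{\chi^2}$. Averaging over $Z$ bounds the distance between the output laws by $\frac14+\frac14=\frac12$.

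\emph{The linear program.} Let $x\in[-1,1]$ be the decision of agent $1$. Minimize $-x$ subject to $\E[x+\frac12\theta^1\cdots\theta^k]\le0$, with all other objectives equal to $0$ and all other constraint functions equal to $-1$. Both assumptions hold. Under $P^\rho$ the solution is $-\rho/2$, and $\err(x)=|x+\rho/2|$. Take $\rho=c\,\Teff^{-1/2}$. If a protocol had error below $\rho/4$ with probability $9/10$ under both $P^0$ and $P^\rho$, its output laws would be at distance at least $4/5$. Hence $\varepsilon^*(T,\tau)\ge\rho/4$. The matching upper bound is Theorem \ref{thm:upper}. \qed

\end{document}
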